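\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\C}[1]{\mathcal{#1}}

\title{One-Round Ensemble Value Estimation\\ via Unbiased Bellman Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles are widely used to control the error of value estimates in reinforcement learning. Averaging independently trained members removes their variance but not their maximization bias, so methods such as Unbiased Soft Q-Learning couple the members at every update. We ask how much coupling is needed. We consider tabular discounted MDPs with effective horizon $H$, and $K$ members that each hold $n$ samples of every state--action pair, with $n$ at least $H$ times a logarithm. Each member sends one message of $B$ bits per pair, with $B$ at least logarithmic, to an aggregator that has no data. When there are at least a constant times $Kn^2$ states, we prove that the minimax squared error, for both values and policies, is
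$$\frac{H^3}{n}\Big(\frac1K+\frac{H}{H+KB}\Big)$$
up to logarithmic factors. With messages the size of a Q table, an ensemble of at most $H$ members is therefore no better than one member in the worst case, while a larger ensemble has a linear speedup that falls short of pooling the data by a factor of $H$. The upper bound holds for any number of states and is attained by sending an unbiased estimate of the Bellman target in place of a biased value. The lower bound holds for every encoding and aggregation rule. If the aggregator has as much data as a member, $O(\log K)$ rounds of table-sized messages achieve the pooled rate, up to logarithmic factors. Existing federated Q-learning algorithms that achieve this rate use about $H$ rounds.
\end{abstract}

\section{Introduction}
Value-based reinforcement learning (RL) maximizes over noisy action values, and this turns noise into a positive bias \citep{thrun1993}. Ensembles are a common remedy. Some train each member on its own targets \citep{osband2016}. Others build targets from all the members, using their minimum \citep{lan2020} or their mean \citep{liang2022}. Unbiased Soft Q-Learning (UQL) \citep{liang2021} gives each member its own soft target, at a temperature chosen so that the average of these targets equals the maximum of the average Q function. The members of UQL thus consult each other in every update. \citet{liang2021} leave open what unbiased estimation contributes to learning, and why the ensemble mean works as well as it does.

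One contribution that unbiasedness can make is clear: unbiased estimates can be computed separately and averaged afterwards. For policy evaluation, a single final average indeed gives a speedup linear in the number of members \citep{liu2023,tian2024}. For control, the known speedups rely on repeated synchronization \citep{khodadadian2022,woo2023}. The closest earlier work is that of \citet{salgia2024}. They consider algorithms that alternate local Q-learning steps with averaging, and show that maximization bias prevents a speedup unless there are about $H$ rounds, where $H$ is the effective horizon. They also attain the optimal sample complexity with about $H$ rounds. Their lower bound concerns a particular update rule. It does not say whether members that learn in isolation could report something more useful than their Q functions.

In this work we let each member compute anything from its data, and limit only the length of its report. We determine the best error achievable from one report per member in large tabular MDPs, up to logarithmic factors. Independence turns out to cost one factor of $H$ when reports are the size of a Q table. To our knowledge, neither a one-round linear speedup for control with such reports nor a horizon penalty valid for all protocols was known.

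Our results, for members holding at least $H$ times a logarithm samples per state--action pair, are the following.
\begin{itemize}
\item We give a short summary of a member's data that yields an unbiased, low-variance Bellman target. One round of summaries gives a linear speedup in large ensembles, with no assumption on action gaps (Theorem~\ref{thm:upper}).
\item We prove that, when the state space is large enough, no one-round protocol has a better dependence on the horizon, sample size, ensemble size or message length, beyond logarithmic factors (Theorem~\ref{thm:lower}).
\item We show that, if the aggregator also holds a member's share of data, logarithmically many rounds remove the extra factor of $H$ (Theorem~\ref{thm:rounds}).
\end{itemize}

\section{Preliminaries}
We consider a Markov Decision Process (MDP) with $S$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, unknown transition kernel $P$, and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. For a function $f$ on states, $Pf(s,a)$ and $v_f(s,a)$ denote the mean and variance of $f(s')$ under $s'\sim P(\cdot|s,a)$. The optimal value satisfies
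$$V^*(s)=\max_a\big[r(s,a)+\gamma PV^*(s,a)\big].$$
The loss of a stationary policy $\pi$ is $\ell(\pi)=\|V^*-V^\pi\|_\infty$.

An ensemble has $K$ \emph{members}. Each receives $n$ independent next-state samples from every pair $(s,a)$. An \emph{aggregator} receives $n_0$ further samples per pair, where $0\le n_0\le n$. The case $n_0=0$ is a pure combination rule, and $n_0=n$ describes an aggregator that is itself a learner.

In a \emph{one-round protocol}, each member sends the aggregator a string of $SAB$ bits computed from its own samples. The aggregator then outputs a value $\hat V$ or a stationary, possibly randomized, policy $\hat\pi$. Computation is unrestricted, and private and shared randomness are allowed. A message is \emph{table-sized} if $B$ is logarithmic in the problem parameters. A protocol is \emph{$\epsilon$-accurate} for values (respectively, policies) if, in every MDP, $\|\hat V-V^*\|_\infty\le\epsilon$ (respectively, $\ell(\hat\pi)\le\epsilon$) with probability at least $3/4$.

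Up to logarithms, the minimax squared error is $H^3/n$ for a single member and $H^3/(nK)$ for the pooled data \citep{azar2013,agarwal2020,li2020}. The one-round rate will be
\begin{equation}\label{eq:rate}
\C E^2=\frac{H^3}{n}\left(\frac1K+\frac{H}{H+n_0+KB}\right).
\end{equation}
For a failure probability $p\in(0,1/4]$ we write $\iota=\log(SAnK/p)$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants; $c$ and $C$ may change between occurrences.

\section{Why Not Average the Values}
Suppose that two actions are tied and that each member estimates them with independent errors of size $\sigma$. The member's maximum is then too large by order $\sigma$ in expectation. All members share this bias, so their average has it too. Nor can a member simply remove it, since the maximum of two Gaussian means has no unbiased estimator \citep{blumenthal1968,hirano2012}.

Coupled ensembles avoid the problem by averaging before they maximize. An isolated member cannot do that, because its target depends on which actions are best at later states, and only the combined data can settle this. A useful report must therefore remain valid for value functions that the member does not yet know. Raw transitions have this property, but a short report holds few of them. A Q table reflects all of the member's samples, but only for one value function. We combine the two.

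\section{Unbiased Bellman Summaries}

\subsection{Recentering the Target}
Let member $k$ compute a value estimate $W_k$ from part of its data. With a second part, whose empirical kernel is $\hat P_k$, it computes the table $G_k=\hat P_kW_k$. It sends $W_k$, $G_k$, and a few unused transitions from each pair. The aggregator pools these transitions with its own into an empirical kernel $\tilde P$, based on $N$ samples per pair.

Write $\bar W$ and $\bar G$ for the averages over members. For \emph{every} fixed function $V$,
$$\E\big[\bar G+\tilde P(V-\bar W)\,\big|\,W_1,\dots,W_K\big]=PV,$$
however biased the $W_k$ may be. Most of the data enters through $\bar G$. The scarce raw transitions are applied only to $V-\bar W$, which is small when $V$ is near $V^*$. The aggregator solves
\begin{equation}\label{eq:agg}
\hat Q=r+\gamma\big[\bar G+\tilde P(\hat V-\bar W)\big],\qquad \hat V(s)=\max_a\hat Q(s,a),
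\end{equation}
and takes $\hat\pi$ to be a deterministic greedy policy for $\hat Q$. This is the Bellman equation of an MDP with kernel $\tilde P$ and modified rewards, so it has a unique solution.

Recentering around a reference value is the idea behind variance-reduced value iteration and Q-learning \citep{sidford2018,wainwright2019}. Related corrections are used in distributed optimization \citep{shamir2014dane,jordan2019}. Here each member chooses its own reference, so no prior agreement is needed.

\subsection{Measuring the Quality of a Reference}
A bound on $\|W_k-V^*\|_\infty$ alone would lose a further factor of $H$ in the squared error. We also track how much the error fluctuates along trajectories. For a deterministic stationary policy $\pi$, define
$$\langle g\rangle_s^\pi=\E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad \|f\|_\pi=\max_s\sqrt{\langle v_f\rangle_s^\pi}.$$
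We call $W$ a \emph{$\delta$-reference} if
$$\|W-V^*\|_\infty\le\delta\qquad\text{and}\qquad\|W-V^*\|_\pi\le\delta+\ell(\pi)\quad\text{for every such }\pi.$$
The second condition permits large fluctuations only under policies that are themselves poor. The next lemma shows that equation~\eqref{eq:agg} turns references into a new reference.

\begin{lemma}\label{lem:step}
Let $W_1,\dots,W_K$ be fixed $\delta$-references with $\delta\le2H$. Let each $\hat P_k$ use $M/K$ samples per pair and let $\tilde P$ use $N$, all independent. Let $x\ge\log(SAHM/p)$ and suppose that $\min(M,N)\ge CxH$. With probability at least $1-p$, the solution $\hat V$ of \eqref{eq:agg} is a $\delta'$-reference and $\ell(\hat\pi)\le\delta'$, where
$$\delta'=C\left(\sqrt{\frac{xH^3}{M}}+\delta\sqrt{\frac{xH}{N}}\right).$$
\end{lemma}
\begin{proof} See Appendix~\ref{app:step}. \end{proof}

\section{Learning with One Round of Communication}

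\subsection{The Protocol}
Algorithm~\ref{alg} gives the complete procedure.

\begin{algorithm}[ht]
\caption{One-round aggregation of unbiased Bellman summaries}\label{alg}
Set $n_1=\lfloor n/3\rfloor$ and $b=\min\{n_1,\lfloor B/(2\lceil\log_2S\rceil)\rfloor\}$.

\textbf{Member $k$}, using three disjoint parts of its data with $n_1$ samples per pair each:
\begin{enumerate}\setlength\itemsep{0em}
\item Solve the empirical MDP of the first part. Let $\pi_k$ be its optimal policy and $W_k$ its optimal value, rounded to multiples of $1/(nK)$.
\item Compute $G_k=\hat P_kW_k$ from the second part.
\item Send $W_k$, $\pi_k$, $G_k$, and $b$ next states per pair from the third part.
\end{enumerate}
\textbf{Aggregator:} form $\tilde P$ from the $N=n_0+Kb$ available samples per pair. If $N\ge C_0\iota H$, return the solution $(\hat V,\hat\pi)$ of \eqref{eq:agg}. Otherwise return $(W_1,\pi_1)$.
\end{algorithm}

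\begin{theorem}\label{thm:upper}
If $n\ge C\iota H$ and $B\ge C\iota$, then Algorithm~\ref{alg} sends at most $SAB$ bits per member and, in every MDP, with probability at least $1-p$,
$$\max\big\{\|\hat V-V^*\|_\infty,\ \ell(\hat\pi)\big\}^2\le C\iota^3\,\C E^2 .$$
\end{theorem}
\begin{proof} See Appendix~\ref{app:protocols}. \end{proof}

\subsection{No Other Summary Does Better}
The second term of \eqref{eq:rate} arises from the limited number of raw transitions. One might hope to reduce it by choosing these transitions more carefully, or by sending debiased values, higher moments or sketches of the model. The following theorem rules out all such improvements, beyond logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $n\ge H$, $B\ge1$ and $S\ge CKn^2$. If a one-round protocol is $\epsilon$-accurate for values, or $\epsilon$-accurate for policies, then
$$\epsilon^2\ge\frac{c\,\C E^2}{\log^{11}S}.$$
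\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

In the hard instance, the agent repeatedly picks a source of random offers and may accept an offer or draw again. Only about one offer in $H$ is worth accepting. One source produces such offers slightly more often than the others. A member cannot tell which offers are good, and so it cannot tell which of its transitions are worth reporting. It could instead report an unbiased estimate of an average polynomial of the offer values. We make the special source agree with the others in all low-degree polynomials. The sources then differ in the expected \emph{maximum} of accepting and drawing again, the same nonlinearity that causes overestimation.

\subsection{The Effective Size of an Ensemble}
Take $n_0=0$ and assume the conditions of both theorems. Up to logarithmic factors, the best one-round ensemble is as accurate as a single learner with $K_{\rm eff}\,n$ samples per pair, where
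$$K_{\rm eff}=\max\big\{1,\ K\min(1,B/H)\big\}.$$
With table-sized messages there is no speedup until $K$ reaches $H$. Beyond that point the total sample complexity per pair is $nK\approx H^4/\epsilon^2$, compared with $H^3/\epsilon^2$ for pooled data. This is the same factor by which Q-learning misses the minimax rate \citep{li2024}. A full speedup in one round requires messages the size of about $H$ tables, and that size suffices.

\section{Learning with a Few Rounds of Communication}
Now allow the aggregator to broadcast to the members between rounds. Since the output of Lemma~\ref{lem:step} is again a reference, it can serve as everyone's $W_k$ in the next round.

\begin{theorem}\label{thm:rounds}
Let $n_0=n$ and $R\ge1$, and suppose that $\chi:=C\iota RH/n\le1/4$. There is an $R$-round protocol, with $O(SA\iota)$ bits in each message and broadcast, such that in every MDP, with probability at least $1-p$,
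$$\max\big\{\|\hat V-V^*\|_\infty,\ \ell(\hat\pi)\big\}\le2H\sqrt{\chi/K}+H\chi^{(R+1)/2}.$$
\end{theorem}
\begin{proof} See Appendix~\ref{app:protocols}. \end{proof}

The error is $O(\sqrt{\iota RH^3/(nK)})$ as soon as $\chi^R\le1/K$. Hence $R=\lceil\log_4(2K)\rceil$ rounds give the pooled rate up to logarithms, provided $n\ge C\iota H\log(2K)$. This does not contradict \citet{salgia2024}, because our members do not run local Q-learning steps. It shows that, at these sample sizes, the need for about $H$ rounds comes from their class of updates.

\section{Discussion and Future Work}
These results give one answer to the question of what coupling buys an ensemble. In the large tabular MDPs considered here, with table-sized messages, it is worth a factor of $\min(K,H)$ in data, up to logarithms, and a few exchanges are enough to collect it. They also identify what should be unbiased. The members' values may be biased, as long as their Bellman targets are unbiased and the maximum is taken after averaging.

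Several questions remain. We have not optimized the logarithmic factors. The lower bound assumes a large state space and a fixed number of samples at every pair, and it does not cover members that allocate their samples adaptively. We do not know whether the number of rounds in Theorem~\ref{thm:rounds} is optimal. Finally, our analysis is tabular and we report no experiments. It would be useful to know whether a small buffer of raw transitions can correct an ensemble of independently trained networks in the same way.

\appendix

\section{Accuracy of the Recentered Bellman Equation}\label{app:step}
We first bound the variance accumulated along a trajectory, in the manner of \citet{azar2013}. We then bound the true Bellman residual of $\hat V$, using the leave-one-state-out device of \citet{agarwal2020}. The two bounds involve each other, and we finish by solving the resulting inequalities.

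Let $\Delta=V^*-r-\gamma PV^*\ge0$ be the action gap. For any function $f$ on states, telescoping gives $\langle f-\gamma Pf\rangle_s^\pi=f(s)$. Therefore
\begin{equation}\label{eq:tele}
V^\pi(s)-f(s)=\langle r+\gamma Pf-f\rangle_s^\pi,\qquad \langle\Delta\rangle_s^\pi\le\ell(\pi).
\end{equation}
Since $\|\cdot\|_\pi$ is a seminorm, an average of $\delta$-references is a $\delta$-reference.

\begin{lemma}\label{lem:var}
If $0\le f\le F$, $g\ge0$ and $f-\gamma Pf\le g$ at every pair, then $\langle v_f\rangle_s^\pi\le4F\langle g\rangle_s^\pi$. In particular $\|V^*\|_\pi\le2H$ for every $\pi$, and the zero function is a $2H$-reference.
\end{lemma}
\begin{proof}
We have $f^2-\gamma(Pf)^2\le f^2-(\gamma Pf)^2\le2Fg$. Hence $\gamma v_f\le\gamma P(f^2)-f^2+2Fg$. Apply $\langle\cdot\rangle_s^\pi$; the first two terms give $-f(s)^2\le0$, and $\gamma\ge1/2$. For the last claim take $f=V^*$ and $g=V^*-\gamma PV^*$, so that $\langle g\rangle_s^\pi=V^*(s)\le H$.
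\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The residual.} By \eqref{eq:agg},
\begin{equation}\label{eq:noise}
\hat Q-(r+\gamma P\hat V)=\frac\gamma K\sum_k(\hat P_k-P)W_k+\gamma(\tilde P-P)(\hat V-\bar W).
\end{equation}
Since $|W_k|\le3H$, Bernstein's inequality and a union bound over pairs bound the first term by $C(\sqrt{x\bar v/M}+xH/M)$ in absolute value, with probability at least $1-p/2$. Here $\bar v=\frac1K\sum_kv_{W_k}$.

For the second term, note that the modified rewards in \eqref{eq:agg} are at most $1+6H$ in absolute value, so $|\hat V|\le7H^2$. Fix a state $s$ and a number $u$. Let $V^{s,u}$ equal $u$ at $s$ and satisfy \eqref{eq:agg} at all other states. By contraction, $V^{s,u}$ is unique and $1$-Lipschitz in $u$ in the supremum norm. It is independent of the samples drawn at $s$, and $\hat V=V^{s,\hat V(s)}$. Apply Bernstein's inequality to $(\tilde P-P)(V^{s,u}-\bar W)(s,a)$ for every pair and every $u$ in a grid of spacing $1/M$ on $[-7H^2,7H^2]$. Passing from the nearest grid point to $\hat V(s)$ changes the empirical mean, true mean, standard deviation and supremum norm by at most $1/M$ each. So with probability at least $1-p$, \eqref{eq:noise} is bounded in absolute value at every pair by
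$$\zeta=C\left(\sqrt{\frac{x\bar v}{M}}+\frac{xH}{M}+\sqrt{\frac{x\,v_{\hat V-\bar W}}{N}}+\frac{x\|\hat V-\bar W\|_\infty}{N}\right).$$
On this event,
\begin{equation}\label{eq:res}
r+\gamma P\hat V-\hat V\le\zeta\ \text{ at every pair},\qquad r+\gamma P\hat V-\hat V\ge-\zeta\ \text{ at each }(s,\hat\pi(s)).
\end{equation}

\emph{Two inequalities.} Put $\alpha=\sqrt{xH^3/M}\le H$ and $\rho=\sqrt{xH/N}\le1$. Let $e=\|\hat V-V^*\|_\infty$. For a deterministic stationary policy $\pi$, write
$$\ell=\ell(\pi),\qquad t=\|\hat V-V^*\|_\pi,\qquad z=z(\pi)=\max_s\langle\zeta\rangle_s^\pi.$$
Cauchy--Schwarz gives $\langle\sqrt g\rangle\le\sqrt{H\langle g\rangle}$. We also have $\|W_k\|_\pi\le2H+\delta+\ell\le5H$, $\|\hat V-\bar W\|_\pi\le t+\delta+\ell$ and $\|\hat V-\bar W\|_\infty\le e+\delta$. Thus, for an absolute constant $C_1$,
\begin{equation}\label{eq:z}
z\le C_1\big[\alpha+\rho(t+\delta+\ell+e)\big].
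\end{equation}
Next let $f=e-(\hat V-V^*)$, which takes values in $[0,2e]$. By \eqref{eq:res},
$$f-\gamma Pf=e/H+\Delta+(r+\gamma P\hat V-\hat V)\le e/H+\Delta+\zeta.$$
Lemma~\ref{lem:var} and \eqref{eq:tele} yield
\begin{equation}\label{eq:t}
t^2\le8e(e+\ell+z),\qquad\text{and so}\qquad t\le3e+\ell+z.
\end{equation}

\emph{Solving them.} Choose the constant in the hypothesis on $N$ so that $32C_1\rho\le1$. Substituting \eqref{eq:t} into \eqref{eq:z} gives, for every $\pi$,
\begin{equation}\label{eq:z2}
z\le2C_1\big[\alpha+\rho(\delta+2\ell+4e)\big].
\end{equation}
Let $\pi^*$ be optimal and let $Z=\max\{z(\pi^*),z(\hat\pi)\}$. By \eqref{eq:tele} and \eqref{eq:res}, $V^*-\hat V\le Z$ and $\hat V-V^{\hat\pi}\le Z$. Since $V^{\hat\pi}\le V^*$, it follows that $e\le Z$ and $\ell(\hat\pi)\le2Z$. Then \eqref{eq:z2} gives $Z\le2C_1(\alpha+\rho\delta)+Z/2$, that is,
$$Z\le Z_0:=4C_1(\alpha+\rho\delta).$$
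For an arbitrary $\pi$, \eqref{eq:z2} now gives $z\le Z_0+\ell$, and \eqref{eq:t} gives $t^2\le16Z_0(Z_0+\ell)\le(8Z_0+\ell)^2$. The lemma holds with $\delta'=8Z_0$.
\end{proof}

\section{Guarantees for the Protocols}\label{app:protocols}
We apply Lemma~\ref{lem:step} at most $K+R$ times, with $R=1$ for Algorithm~\ref{alg}, and give each application failure probability $p/(K+R)$. Since $H,R\le n$, we may take $x$ to be a constant multiple of $\iota$. Each application uses fresh samples and is made conditionally on the earlier ones.

Rounding to multiples of $1/(nK)$ increases the parameter of a reference by at most $\sqrt H/(nK)$, which the constants absorb. After rounding, each entry of $nK\,W_k$ and of $n_1nK\,G_k$ is an integer. These integers have magnitude at most $3Hn^2K$ whenever $|W_k|\le3H$, so they can be sent exactly in $O(\iota)$ bits. If a value falls outside this range, which can happen only on a failure event, an arbitrary message is sent.

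With a single reference equal to zero, $\bar G$ vanishes and \eqref{eq:agg} is the Bellman equation of the empirical MDP. Lemma~\ref{lem:step}, with $\delta=2H$ and $M=N=n_1$, therefore shows that each member's own solution $W_k$ is a $\delta_0$-reference with $\ell(\pi_k)\le\delta_0$, where
\begin{equation}\label{eq:local}
\delta_0=C\sqrt{\iota H^3/n_1}.
\end{equation}
The hypotheses on $n$ ensure that $\delta_0\le2H$ and $n_1\ge C_0\iota H$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The raw transitions use at most half of the message, and the rest fits in the other half because $B\ge C\iota$. Also $N\ge\min\{Kn_1,\ c(n_0+KB)/\iota\}$.

Suppose that $N\ge C_0\iota H$, with $C_0$ large enough for Lemma~\ref{lem:step}. The lemma, with $M=Kn_1$ and $\delta=\delta_0$, bounds the squared error by
$$C\,\frac{\iota H^3}{n}\Big(\frac1K+\frac{\iota H}{N}\Big)\le C\,\frac{\iota H^3}{n}\Big(\frac1K+\frac{\iota^2H}{n_0+KB}\Big),$$
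where we used $n_1\ge\iota H$. Since $n_0+KB\ge N\ge H$, this is at most $C\iota^3\C E^2$.

Suppose instead that $N<C_0\iota H$. As $Kn_1\ge C_0\iota H$, we must have $n_0+KB\le C\iota^2H$. The squared error of $(W_1,\pi_1)$ is at most $\delta_0^2\le C\iota H^3/n\le C\iota^3\C E^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Everyone divides their data into $R+1$ parts with $n_1=\lfloor n/(R+1)\rfloor$ samples per pair. Each member obtains its initial reference from the first part. In each round, member $k$ sends its current reference $W_k$ and the table $\hat P_kW_k$ computed from a new part. The aggregator solves \eqref{eq:agg} with $\tilde P$ computed from a new part of its own data. It broadcasts the rounded solution, which all members adopt as their next reference. The last solution is the output.

Let $y=C_2\sqrt{\iota H/n_1}$. For a large enough $C_2$, \eqref{eq:local} and Lemma~\ref{lem:step} show that the reference parameter and the policy loss after round $i$ are at most $\delta_i$, where
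$$\delta_0=Hy,\qquad \delta_i=Hy/\sqrt K+y\,\delta_{i-1}.$$
Choose the constant in $\chi$ so that $y^2\le\chi$. Then $y\le1/2$, every $\delta_i$ is at most $2H$, and $\delta_R\le2Hy/\sqrt K+Hy^{R+1}$.
\end{proof}

\section{Lower Bound for One-Round Protocols}\label{app:lower}
We prove Theorem~\ref{thm:lower} by treating the two terms of \eqref{eq:rate} separately. The first is the usual statistical bound. For the second, we construct two distributions over MDPs, show that their optimal values differ, and show that the messages barely distinguish them. The argument draws on three known ideas: hiding one altered source among many \citep{shamir2014,braverman2016}, moment matching \citep{lepski1999,cai2011}, and the data-processing bound for testing a correlation \citep{hadar2019}.

We subtract $1/2$ from all rewards, so that they lie in $[-1/2,1/2]$. This shifts all values by $H/2$. Unspecified rewards are zero, and unused states are absorbing. We condition on the shared randomness throughout.

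\subsection{Offers and the Statistical Term}
There are two absorbing states $\oplus$ and $\ominus$, with rewards $1/2$ and $-1/2$. Fix $\lambda\in(0,1/2]$. An \emph{offer} of quality $u\in[-1,1]$ is a state whose first action stays in place with probability $1-1/H$, moves to $\oplus$ with probability $(1+\lambda u)/(2H)$, and moves to $\ominus$ with probability $(1-\lambda u)/(2H)$. Its other actions move to $\ominus$. Solving the Bellman equation shows that an action leading to this offer has optimal value $Du$, where
\begin{equation}\label{eq:D}
D=\frac{\gamma^2\lambda H}{2(1+\gamma)}\ge\frac{\lambda H}{12}.
\end{equation}

Consider a state with a choice between an offer of quality $u=\pm1$ and an absorbing state of value zero. A value estimate or policy with error below $D/2$ determines $u$. One sample from the offer has KL divergence at most $3\lambda^2/H$ between the two cases, and there are at most $2nK$ such samples. With $\lambda^2=H/(100nK)$, Pinsker's inequality bounds the total variation by $1/5$. Success with probability $3/4$ in both cases would need total variation at least $1/2$. Hence
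\begin{equation}\label{eq:stat}
\epsilon^2\ge cH^3/(nK).
\end{equation}

Let $d$ be the largest power of two with $4d+2\le S$, so that $d\ge S/16$, and let $T=\log_2d+2$. If $H<T$, the second term of \eqref{eq:rate} is at most $T$ times the first, and \eqref{eq:stat} proves the theorem. From now on assume $H\ge T$.

\subsection{The Hard Instances}
Set
$$L=2\lceil\log(100nK)\rceil,\qquad\lambda=\frac1L\sqrt{\frac Hn},\qquad\omega=\frac{\gamma^T}{1-\gamma^T},\qquad q=\frac1{32L^2\omega},$$
$$\theta^2=\min\Big\{\frac14,\ \frac1{6700\,q\,(KB+n_0)}\Big\},\qquad\theta>0.$$
Since $\gamma^T\ge\gamma^H\ge1/4$ and $1/H\le1-\gamma^T\le T/H$, we have $H/(4T)\le\omega\le H$. In particular $q\le1/2$.

\paragraph{Types.} Each $y\in\{1,\dots,d\}$ receives an independent type $\tau_y=(u_y,h_y)$. With probability $1-q$ it is \emph{unmarked}, and $\tau_y=(0,0)$. Otherwise it is \emph{marked}: draw $i\sim\mathrm{Binomial}(L,1/2)$ and set $u_y=i/L$ and $h_y=(-1)^{i-L/2-1}$.

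Up to sign and scale, $\E[h_y\phi(u_y)\mid\text{marked}]$ is the $L$th finite difference of $i\mapsto\phi(i/L)$. This difference vanishes on polynomials of degree below $L$. The second difference of $i\mapsto(i-L/2)_+$ is the indicator of $i=L/2-1$. Therefore
\begin{equation}\label{eq:mom}
\E[h_yu_y^m\mid\text{marked}]=0\quad(0\le m<L),\qquad
\E[h_y(u_y-\tfrac12)_+\mid\text{marked}]=\frac{\binom{L-2}{L/2-1}}{L\,2^L}\ge\frac1{4L^2}.
\end{equation}

\paragraph{States.} The MDP contains a complete binary tree with $d$ leaves, a state $o$, and, for each $y$, a decision state $y$ and an offer of quality $u_y$. With $\oplus$ and $\ominus$, this makes $4d+2$ states.
\begin{itemize}\setlength\itemsep{0em}
\item At $y$, the first action \emph{accepts} and moves to the offer. The other actions \emph{return} to the root of the tree. At $o$, every action returns to the root.
\item At an inner node of the tree, the first action moves left and the others move right.
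\item Each of the $dA$ pairs consisting of a leaf and an action is a \emph{source}. A source draws a uniform location $y$ and a sign $\sigma\in\{\pm1\}$. It moves to $y$ if $\sigma=1$ and to $o$ otherwise.
\end{itemize}
Returning, moving in the tree and using a source all have reward $(1-\gamma)D/2$. One full cycle takes $T$ steps.

Under the null hypothesis, all signs are fair. Under alternative $j$, the sign of source $j$ has mean $\theta h_y$ at location $y$, and all other signs are fair. The rewards are the same in all these MDPs.

\subsection{Separation of the Values}
Define
$$g(x)=\frac1{2d}\sum_y(u_y-x)_+,\qquad f(x)=\frac1{2d}\sum_yh_y(u_y-x)_+.$$
For $w\in[0,1]$, the function $g+w\theta f$ is nonnegative and nonincreasing. So there is a unique $x(w)\ge1/2$ with
$$x(w)=\tfrac12+\omega\,(g+w\theta f)(x(w)).$$

Under alternative $j$, suppose that a stationary policy $\pi$, started at the root, selects source $j$ with probability $w$. Write $V^\pi(o)=DX$. Then $V^\pi(y)\le D\max\{X,u_y\}$, and following one cycle gives
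$$X\le\tfrac12(1-\gamma^T)+\gamma^T\big[X+(g+w\theta f)(X)\big].$$
Thus $V^\pi(o)\le Dx(w)$, with equality if offers are accepted and used optimally. In particular $V^*(o)\ge Dx(1)$ under any alternative. The same calculation gives $V^*(o)=Dx(0)$ under the null.

Call the types \emph{regular} if at most $2qd$ of them are marked and $f(1/2)\ge q/(16L^2)$. By \eqref{eq:mom}, $f(1/2)$ has mean at least $q/(8L^2)$, and its variance is at most $q/(16d)$. By Chebyshev's inequality, regularity fails with probability at most
$$\frac{17L^4}{qd}\le\frac{544L^6n}{d}\le\frac1{20},$$
because $L^6\le CnK$ and $d\ge S/16$ is at least a large constant times $Kn^2$.

For regular types, $f$ and $g$ are $q$-Lipschitz on $[1/2,\infty)$ and satisfy $|f|\le g\le q/2$ there. Hence $x(w)-1/2\le\omega q=1/(32L^2)$, and so $f(x(w))\ge q/(32L^2)$. Subtracting the equations for $x(1)$ and $x(w)$ gives
$$x(1)-x(w)\ge-2\omega q\,|x(1)-x(w)|+\frac{(1-w)\theta\,\omega q}{32L^2}.$$
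Since $2\omega q\le1/2$, we conclude that
\begin{equation}\label{eq:gap}
D\big(x(1)-x(w)\big)\ge(1-w)\Gamma,\qquad\text{where }\Gamma=\frac{D\theta}{2048L^4}.
\end{equation}

\subsection{What a Member Knows about the Types}
Let $Z$ be one member's $n$ samples from the first action of offer $y$. Code them as $\xi_1,\dots,\xi_n\in\{0,1,-1\}$, for staying, $\oplus$ and $\ominus$. Let $\E_0$ denote expectation for quality $u=0$. The likelihood ratio of quality $u$ is $\Lambda_u=\prod_t(1+\lambda u\xi_t)$. Let $\bar\Lambda$ be its average over marked types, and call $Z$ \emph{typical} if $\bar\Lambda\le\exp(1)$.

\begin{lemma}\label{lem:post}
(i) $Z$ is atypical with probability at most $\exp(2-L)$. (ii) If $Z$ is typical, then $\Var(h_y\mid Z)\le6q$. (iii) $\E\big|\E[h_y\mid Z]\big|\le2L^{-L}$.
\end{lemma}
\begin{proof}
Since $L\lambda\le1$,
$$\E_0\Lambda_u^L\le\Big(1+\frac{\cosh(L\lambda)-1}{H}\Big)^n\le\exp(nL^2\lambda^2/H)=\exp(1).$$
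By convexity the same bound holds for $\bar\Lambda$. The density of $Z$ relative to the case $u=0$ is $1-q+q\bar\Lambda$, which is at most $\bar\Lambda$ when $Z$ is atypical. So the probability in (i) is at most $\exp(1-L)\,\E_0\bar\Lambda^L$.

For (ii), the conditional variance is at most the posterior probability of being marked. This equals $q\bar\Lambda/(1-q+q\bar\Lambda)\le2q\bar\Lambda\le6q$.

For (iii), expand $\Lambda_u=\sum_m(\lambda u)^m\Sigma_m$, where $\Sigma_m$ is the $m$th elementary symmetric polynomial in the $\xi_t$. Under $\E_0$ the $\Sigma_m$ are orthogonal, with $\E_0\Sigma_m^2=\binom nmH^{-m}$. Let $\mu_m=\E[h_yu_y^m\mid\text{marked}]$. Then $|\mu_m|\le1$, and $\mu_m=0$ for $m<L$ by \eqref{eq:mom}. Therefore
$$\E\big|\E[h_y\mid Z]\big|=q\,\E_0\Big|\sum_{m\ge L}\mu_m\lambda^m\Sigma_m\Big|\le\Big(\sum_{m\ge L}(n\lambda^2/H)^m\Big)^{1/2}\le2L^{-L}.\qedhere$$
\end{proof}

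\subsection{What the Messages Reveal}
We may assume that everyone observes the location and the sign of each source sample, since these determine the next state. Member $k$'s data then consists of its offer samples $Z_k=(Z_{k,y})_y$, its locations $Y_k$, and its signs. All other transitions are deterministic and known. Let $M_k$ be its message.

Let $\C P_0$ and $\C P_j$ be the laws, under the null and alternative $j$, of the tuple consisting of the types $\tau$, the aggregator's data, and $(Y_k,Z_k,M_k)_{k\le K}$.

\begin{lemma}\label{lem:tv}
The average of $\TV(\C P_j,\C P_0)$ over the $dA$ sources is at most $1/5$.
\end{lemma}
\begin{proof}
\emph{A nearby experiment.} Call a sample of member $k$ from source $j$ \emph{active} if its location $y$ has not appeared earlier among that member's samples from source $j$, and $Z_{k,y}$ is typical. Define $\C Q_j$ by changing the members' signs from source $j$, as follows. An active sign has mean $\theta\tilde h$, where $\tilde h=h_y-\E[h_y\mid Z_{k,y}]$, and an inactive sign is fair. This is valid because $|\theta\tilde h|\le1$. Coupling the $Kn$ signs one at a time and using Lemma~\ref{lem:post},
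\begin{equation}\label{eq:near}
\TV(\C P_j,\C Q_j)\le Kn\big(n/d+\exp(2-L)+2L^{-L}\big)\le1/10.
\end{equation}

Given $(Y_k,Z_k)$, the types are independent, and active samples have distinct locations. So under $\C Q_j$, given only $(Y_k,Z_k)$, all of member $k$'s signs are independent and fair, exactly as under the null. Under the null they are also independent of $\tau$.

Given $\tau$, the members and the aggregator have independent data. Each of the aggregator's samples from source $j$ contributes at most $\theta^2\E h_y^2=q\theta^2$ to the divergence. The chain rule therefore gives
\begin{equation}\label{eq:kl}
\KL(\C Q_j\|\C P_0)\le n_0q\theta^2+\sum_kI_{\C Q_j}(M_k;\tau\mid Y_k,Z_k).
\end{equation}

\emph{Contraction of information.} Fix $k$ and condition on $(Y_k,Z_k)$. List the active samples as $t=1,2,\dots$, with signs $\sigma_t$ and types $\tau_{(t)}$. The pairs $(\tau_{(t)},\sigma_t)$ are independent, and $M_k$ depends on the types only through these signs.

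Let $\nu$ be the law of $\tau_{(t)}$, and let $U=(M_k,\sigma_{<t})$. Given $\sigma_t$, the law of $\tau_{(t)}$ has density $1+\sigma_t\theta\tilde h$ with respect to $\nu$, and $\tau_{(t)}$ is independent of $U$. Given $U$, its density is therefore $1+\E[\sigma_t|U]\theta\tilde h$. Bounding KL divergence by $\chi^2$ divergence, and using Lemma~\ref{lem:post}(ii) and Pinsker's inequality,
$$I(U;\tau_{(t)})\le6q\theta^2\,\E\big(\E[\sigma_t|U]\big)^2\le12q\theta^2\,I(U;\sigma_t).$$
Given $\sigma_{<t}$, the earlier active types are independent of $(M_k,\tau_{(t)})$. Hence
\begin{align*}
I(M_k;\tau)&=\sum_tI\big(M_k,\tau_{(<t)};\tau_{(t)}\big)\le\sum_tI\big(M_k,\sigma_{<t};\tau_{(t)}\big)\\
&\le12q\theta^2\sum_tI(M_k,\sigma_{<t};\sigma_t)\le12q\theta^2\,I(M_k;\sigma^{k,j}),
\end{align*}
where $\sigma^{k,j}$ denotes all of member $k$'s signs from source $j$.

\emph{Summing over sources.} The joint law of $(Y_k,Z_k,M_k)$ and member $k$'s signs is the same under $\C Q_j$ and the null. So the last mutual information can be computed under the null, for every $j$. There the vectors $\sigma^{k,j}$ are independent given $(Y_k,Z_k)$, which implies
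$$\sum_jI(M_k;\sigma^{k,j}\mid Y_k,Z_k)\le SAB\log2\le16\,dA\,B\log2.$$
By \eqref{eq:kl}, the average of $\KL(\C Q_j\|\C P_0)$ over $j$ is at most $134\,q\theta^2(KB+n_0)\le1/50$. By Pinsker's and Jensen's inequalities, the average of $\TV(\C Q_j,\C P_0)$ is at most $1/10$. Adding \eqref{eq:near} completes the proof.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the protocol is $\epsilon$-accurate with $\epsilon<\Gamma/2$. Draw a source $J$ uniformly, independently of the types, and compare the null with alternative $J$.

For a value estimate, consider the event $\hat V(o)>Dx(0)+\Gamma/2$, recalling that $x(0)$ is a function of $\tau$. Under the null it has probability at most $1/4$. Under alternative $J$, by \eqref{eq:gap}, it occurs whenever the types are regular and the protocol succeeds. This has probability at least $3/4-1/20$.

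For a policy, consider the event that $\hat\pi$ selects source $J$ from the root with probability greater than $1/2$. At most one source has this property, so under the null the event has probability at most $1/(dA)\le1/4$. Under alternative $J$, with regular types, any policy outside the event has loss at least $\Gamma/2$ by \eqref{eq:gap}. So the event again has probability at least $3/4-1/20$.

In either case the two probabilities differ by more than $1/5$, contradicting Lemma~\ref{lem:tv}. Thus $\epsilon\ge\Gamma/2$. Now $D^2\ge H^3/(144nL^2)$ by \eqref{eq:D}. Since $1/q\ge8L^2H/T$, we also have $\theta^2\ge cH/\big(T(H+n_0+KB)\big)$. Therefore
$$\epsilon^2\ge\frac{c}{L^{10}T}\cdot\frac{H^3}{n}\cdot\frac{H}{H+n_0+KB}.$$
Both $L$ and $T$ are $O(\log S)$. Combining this bound with \eqref{eq:stat} proves the theorem.
\end{proof}

\end{document}
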